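# Efficient Gradients for Sequentially Convex Problems: Exact Regret Constants and the Price of Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two sequentially convex problems, seasonal inventory control and capacity allocation, in which a manager learns $n$ thresholds from censored sales. Huh and Rusmevichientong (2014) showed that sales suffice to compute a sample-path gradient. We ask how much of the information in the sales this gradient uses. For smooth instances with positive curvature, we prove that the best possible regret over $T$ seasons is $(\Gamma+o(1))\log T$, with an explicit constant $\Gamma$. The lower bound holds for every policy in every neighborhood of the instance. It is attained by a nonparametric algorithm that subtracts a log-rank statistic from the sample-path gradient and uses no forced exploration. The gain can be large. In a capacity allocation problem with identical exponential demands, $\Gamma$ is bounded in $n$, while the optimally tuned sample-path method has a constant of order $\sqrt n\log n$. We also measure the cost of censoring in inventory control. Censoring is known to leave the minimax rate unchanged up to logarithms. We show that it multiplies the optimal constant by a factor that is at most $n$ and can be of order $n$.

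## 1 Introduction

Many multi-period problems in operations are solved by one threshold per period, such as a base-stock level or a protection level. When the demand distributions are unknown, the thresholds must be learned from sales, and the thresholds themselves determine how much demand is seen.

Huh and Rusmevichientong (2014), henceforth HR, gave a simple method for this task. For each threshold, they follow one marginal unit through the rest of the season and record the cost that it generates. This *sample-path gradient* is biased, because the later thresholds are not yet optimal. Sequential convexity controls the bias and yields regret $O(\sqrt T)$ over $T$ seasons, with a constant that is exponential in the number of periods $n$.

In this paper, we ask whether the sample-path gradient is the right summary of the sales data. Information can be lost in two places: (i) in passing from demand to sales, and (ii) in passing from sales to the gradient. On smooth instances, neither loss affects the rate, which is $\log T$. We therefore determine the coefficient of $\log T$ exactly in three settings: for the best policy that observes demand, for the best policy that observes sales, and for the sample-path method.

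The three constants coincide in the newsvendor problem, but they separate once stock is carried between periods. In inventory control, the first loss is a factor of at most $n$, and this order is attained. In capacity allocation, the second loss can be of order $\sqrt n\log n$ even when demands are identically distributed. The second loss is avoidable, and we remove it with an exactly unbiased correction to the gradient. To our knowledge, the optimal constant was not previously known for either multi-period problem. We review the related literature in the sections where it is relevant.

Section 2 shows that sequential bias does not affect the leading error of stochastic approximation. Section 3 introduces the corrected gradient and proves matching upper and lower bounds. Sections 4 and 5 compare the constants in the two applications, and Section 6 concludes.

## 2 Preliminaries: Stochastic Approximation with Sequential Bias

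In one dimension, Chung (1954) found the limiting error of stochastic approximation with steps of order $1/j$. Venter (1967) and Lai and Robbins (1979) learned the best step size by estimating a slope. We need a version of these results for several coordinates with biased gradients.

Let $z^*\in(0,K)^n$. Let $u_i(y\mid z)$ be functions of $y\in\mathbb R$ and $z\in[0,K]^n$, and write $u_i^*(y)=u_i(y\mid z^*)$. Throughout, $C$ and $c$ denote positive constants. We assume the following.

- **(S1)** $u_i^*$ is nondecreasing, vanishes at $z_i^*$, and has derivative $\kappa_i>0$ there.
- **(S2)** $|u_i(y\mid z)-u_i^*(y)|\le C\sum_{k<i}(z_k-z_k^*)^2$.

Condition (S2) is what the derivative condition in HR's definition of sequential convexity gives for smooth functions. In statistics, such second-order dependence on other parameters is called Neyman orthogonality (Chernozhukov et al., 2018).

We say that random variables $U^j$ converge *rapidly* to $u$ if, for every $\delta>0$, the probability $P(|U^j-u|>\delta)$ decays faster than every power of $j$.

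**Theorem 2.1 (Sequential Bias Is Negligible).** *Assume (S1) and (S2), and let*
$$Z_i^{j+1}=\mathrm{Proj}_{[0,K]}\big(Z_i^j-c_i^jH_i^j/j\big).$$
*Suppose that the $H_i^j$ are uniformly bounded and that $\xi_i^j=H_i^j-u_i(Z_i^j\mid Z^j)$ has mean zero given the past. Suppose that the gains $c_i^j$ are determined by the past and lie in $[1/\log j,\log j]$ beyond a fixed index.*

*(a) $Z^j$ converges rapidly to $z^*$.*

*(b) Let $\nu\ge1$. Suppose that, for every $i$, the gain $c_i^j$ converges rapidly to $c_i>\nu/(2\kappa_i)$ and $\limsup_j j^{\nu-1}E(\xi_i^j)^2\le v_i<\infty$. Then*
$$\limsup_j\, j^\nu E(Z_i^j-z_i^*)^2\le \frac{c_i^2v_i}{2c_i\kappa_i-\nu}.$$
*If $j^{\nu-1}E(\xi_i^j)^2\to v_i$, the left side is a limit and equality holds.*

We prove the theorem in Appendix A. It shows that the leading error depends on the variance of the gradient estimate and not on its bias.

## 3 A General Theory for Learning Thresholds from Sales

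### 3.1 Model and Main Result

The periods of a season are numbered $n,\ldots,1$. Demands are nonnegative and independent, and all seasons have the same law. The demand $D_k$ has a finite mean, distribution function $F_k=1-\bar F_k$, and a density $\rho_k$ that is continuous on $[0,\infty)$ and bounded by some $M$. We call the collection $\rho$ of densities an *instance*.

The manager chooses thresholds $Z_k\in[0,K]$, with $Z_0=0$. The stock evolves as
$$Y_k=X_k\vee Z_k,\qquad X_{k-1}=Y_k-D_k .$$
She observes the sales $S_k=\min\{D_k,L_k\}$, where $L_k=\ell_k(Y_k)$ is the sales limit. The two applications in HR correspond to the following data, in which $a_k$ and $b_k$ are marginal cost coefficients.

| | $X_n$ | $\ell_k(y)$ | $b_k$ | $a_k$ |
|---|---|---|---|---|
| Inventory | $0$ | $y^+$ | $b$ | $h+b$ |
| Capacity | $K-D_{n+1}$ | $(y-Z_{k-1})^+$ | $p_k-p_{k+1}$ | $p_1\mathbf 1\{k=1\}$ |

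In inventory control, $h,b>0$ are the unit holding and lost-sales costs, and $Z_k$ is chosen at the start of period $k$. In capacity allocation, $K$ is the capacity, the fares are $p_1>\cdots>p_{n+1}>0$, and $Z_k$ is chosen before class $k+1$ arrives. As in HR, protection beyond the remaining capacity is purchased at the current fare.

A policy may randomize and may use all past observations, including those of the current season. Its regret $\mathrm{Reg}_T$ is its expected loss over $T$ seasons relative to the optimal policy that knows $\rho$.

**The marginal unit.** Fix thresholds $z$. For a demand vector $d$, let $G_0=0$ and
$$G_k(y;d)=-b_k+a_k\mathbf 1\{d_k<y\}+\mathbf 1\{y-d_k>z_{k-1}\}\,G_{k-1}(y-d_k;d).$$
Then $|G_k|\le B:=\sum_l(a_l+b_l)$. Define
$$u_k(y\mid z)=E\,G_k(y;D),\qquad m_k(y,x)=E[G_k(y;D)\mid D_k=x].$$
HR's sample-path gradient is $G_i=G_i(z_i;D)$. It follows a unit whose level in period $k\le i$ is $W_{ik}=z_i-D_i-\cdots-D_{k+1}$. The indicator that the unit is still alive in period $k$ is $A_{ik}=\prod_{k\le l<i}\mathbf 1\{W_{il}>z_l\}$. The definitions give
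$$W_{ik}\le Y_k,\qquad\text{and}\qquad G_k(y;d)=-b_k\ \text{ whenever } d_k\ge \ell_k(y). \tag{1}$$
By induction, $G_i(y;S)=G_i(y;D)$ for every $y\le z_i$, so these quantities are observable.

**Definition 3.1 (Regular Instance).** An instance is *regular* if there is $z^*\in(0,K)^n$ such that each $u_i^*=u_i(\cdot\mid z^*)$ vanishes at $z_i^*$ and has derivative $\kappa_i>0$ there.

For a regular instance, induction shows that each $u_i^*$ is nondecreasing, and $z^*$ is the optimal threshold vector. Let $w_i=P(X_i<z_i^*)$ be the probability that threshold $i$ binds under $z^*$.

**Three variances.** For a function $g$, let
$$(R_kg)(x)=g(x)-E[g(D_k)\mid D_k>x],\qquad (I_kg)(x)=g(x)-\int_0^x g\,\frac{dF_k}{\bar F_k}.$$
Levels with $\bar F_k(x)=0$ play no role. The operator $I_k$ is a linear isometry from $L^2(F_k)$ onto its mean-zero subspace, and $I_kR_kg=g-Eg(D_k)$ (Ritov and Wellner, 1988; Efron and Johnstone, 1990).

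Put $\beta_k(y,\cdot)=R_km_k(y,\cdot)$ and $\beta_{ik}(x)=A_{ik}\beta_k(W_{ik},x)$. The random function $\beta_{ik}$ is determined before period $k$ and is bounded by $2B$. By (1), it vanishes for $x\ge L_k$. Telescoping gives the martingale decomposition
$$G_i-u_i(z_i\mid z)=\sum_{k\le i}A_{ik}\{m_k(W_{ik},D_k)-u_k(W_{ik}\mid z)\}=\sum_{k\le i}(I_k\beta_{ik})(D_k). \tag{2}$$
With the convention $0/0=0$, define
$$v_i^{\rm dem}(z)=\sum_{k\le i}\int (E\beta_{ik}(x))^2\,dF_k(x),$$
$$v_i^{\rm sales}(z)=\sum_{k\le i}\int \frac{(E\beta_{ik}(x))^2}{P(L_k>x)}\,dF_k(x),$$
$$v_i^{\rm path}(z)=\sum_{k\le i}\int E[\beta_{ik}(x)^2]\,dF_k(x).$$
By (2), $v_i^{\rm path}(z)=\mathrm{Var}(G_i)$ and $v_i^{\rm dem}(z)=\sum_k\mathrm{Var}(E[G_i\mid D_k])$. We omit the argument when $z=z^*$. For each of the three superscripts, set
$$\Gamma^\bullet=\sum_{i=1}^n\frac{w_i\,v_i^\bullet}{2\kappa_i}.$$
The Cauchy–Schwarz inequality gives $\Gamma^{\rm dem}\le\Gamma^{\rm sales}\le\Gamma^{\rm path}$.

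Let $\mathcal N_\varepsilon(\rho)$ be the set of regular instances $\tilde\rho$ with $|\tilde\rho_k-\rho_k|\le\varepsilon\rho_k$ for all $k$. Convergence of instances is understood in this relative sense.

**Theorem 3.1 (Exact Regret Constants).** *Let $\rho$ be regular.*

*(a) The algorithm in Figure 1 uses only sales and satisfies $\limsup_T \mathrm{Reg}_T/\log T\le\Gamma^{\rm sales}$.*

*(b) For every policy that uses only sales and every $\varepsilon>0$,*
$$\sup_{\tilde\rho\in\mathcal N_\varepsilon(\rho)}\ \limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\tilde\rho)}{\log T}\ \ge\ \Gamma^{\rm sales}(\rho).$$

*(c) If demand is observed, (a) and (b) hold with $\Gamma^{\rm dem}$.*

*(d) HR's algorithm with step sizes $c_i/t$, where $2c_i\kappa_i>1$, satisfies*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}=\sum_i\frac{(c_i\kappa_i)^2}{2c_i\kappa_i-1}\cdot\frac{w_iv_i^{\rm path}}{2\kappa_i}\ \ge\ \Gamma^{\rm path},$$
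*with equality when $c_i=1/\kappa_i$ for all $i$.*

The constant $\Gamma^{\rm sales}$ is continuous in the instance, so (a) and (b) match as $\varepsilon\to0$. A neighborhood is needed in (b), because the policy that always plays $z^*$ has no regret at $\rho$ itself.

**Scope of the Result.** The exponential factor in HR's bound comes from the bias, which contributes nothing to these constants. The $o(\log T)$ terms depend on the instance, and we make no claim about their size at a given horizon.

### 3.2 The Log-Rank Gradient

In (2), the demand of period $k$ is weighted by a function $\beta_{ik}$ that depends on the earlier periods of the same season. Since the periods are independent, it is better to give every observation of period $k$ a common weight. Cheikhi and Russo (2023) identify this kind of pooling as the advantage of temporal-difference estimates over Monte Carlo estimates. Under censoring, we pool over risk sets, using the log-rank score statistic of Cox (1972) as a control variate.

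Consider $N\ge3$ seasons run with the same thresholds $z$. Let $r=\lfloor N^{1/3}\rfloor$. The first $r^2$ seasons form a *pilot*, and the other $N_1=N-r^2$ are the *main* seasons.

For each $k$, select the $r$ pilot seasons with the largest limits $L_k$, breaking ties by season number. List their period-$k$ sales in season order as $S_k^{(1)},\ldots,S_k^{(r)}$. Let $\hat\beta_k(y,x)$ be the average of
$$G_k\big(y;\,x,S^{(q)}_{k-1},\ldots,S^{(q)}_1\big)-G_k\big(y;\,S^{(q)}_k,\ldots,S^{(q)}_1\big)$$
over those $q$ with $S_k^{(q)}>x$. Set it to zero if there is no such $q$ or if $x\ge\ell_k(y)$.

For a main season $s$, put $\hat\beta^s_{ik}(x)=A^s_{ik}\hat\beta_k(W^s_{ik},x)$. The *risk set* $\mathcal R_k(x)$ consists of the main seasons with $S_k^s\ge x$ and $L_k^s>x$. Let $\langle\cdot\rangle$ denote the average over this set, taken to be zero if the set is empty. The *log-rank gradient* is
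$$\hat G_i=\frac1{N_1}\sum_{s\ \rm main}\Big[G_i^s-\sum_{k\le i}\mathbf 1\{S_k^s<L_k^s\}\big(\hat\beta^s_{ik}-\langle\hat\beta_{ik}\rangle\big)(S_k^s)\Big].$$

> **Figure 1: Log-Rank Gradient Descent**
>
> **Input:** The costs or fares, and the bound $K$.
>
> **Initialization:** Choose any $Z^3\in[0,K]^n$, and set $c_i^3=1$ for all $i$.
>
> **Description:** For $j=3,4,\ldots$, run $j$ seasons with thresholds $Z^j$. Then, for each $i$:
>
> 1. Compute $\hat G_i$ from these seasons, and set $Z_i^{j+1}=\mathrm{Proj}_{[0,K]}(Z_i^j-c_i^j\hat G_i/j)$.
> 2. Let $\hat\kappa_i^j$ be the average over these seasons of $j^{1/4}\{G_i(Z_i^j;S)-G_i(Z_i^j-j^{-1/4};S)\}$.
> 3. Let $c_i^{j+1}$ be the point of $[1/\log(j+1),\log(j+1)]$ nearest to $2/\hat\kappa_i^j$. If $\hat\kappa_i^j\le0$, let $c_i^{j+1}=1$.
>
> **Output:** The thresholds $Z^3,Z^4,\ldots$

### 3.3 Proof of Theorem 3.1

We use two lemmas, both proved in Appendix B. The first collects local properties of the model. Its part (b) is HR's sequential convexity estimate. Let $\Delta_i(y)=\int_{z_i^*}^yu_i^*$.

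**Lemma 3.1 (Local Structure).** *Let $\rho$ be regular.*

*(a) Under any policy, the regret of one season is $\sum_iE[\Delta_i(X_i\vee Z_i)-\Delta_i(X_i\vee z_i^*)]$, and each bracket is nonnegative. For fixed thresholds $z$, this equals $\frac12\sum_iw_i\kappa_i(z_i-z_i^*)^2+o(\|z-z^*\|^2)$.*

*(b) $|u_i(y\mid z)-u_i^*(y)|\le M\sum_{k<i}\Delta_k(z_k)$, and (S2) holds.*

*(c) As $\tilde\rho\to\rho$, $z\to z^*$ and $y\to z_i^*$, the slope $u_i'(y\mid z)$ and the variances $v_i^\bullet(z)$, computed under $\tilde\rho$, tend to $\kappa_i$ and $v_i^\bullet$. Instances near $\rho$ are regular, and $z^*$ and $\Gamma^\bullet$ are continuous at $\rho$.*

**Lemma 3.2 (Efficiency of the Log-Rank Gradient).** *For all $z$, we have $|\hat G_i|\le(4n+1)B$ and $E\hat G_i=u_i(z_i\mid z)$. Moreover, uniformly in $z$,*
$$N\,\mathrm{Var}(\hat G_i)\le v_i^{\rm sales}(z)+O(N^{-1/6}).$$

**Proof of (a).** By Theorem 2.1(a), $Z^j\to z^*$ rapidly. Given the past, $\hat\kappa_i^j$ averages $j$ independent terms bounded by $2Bj^{1/4}$. Its conditional mean is the average slope of $u_i(\cdot\mid Z^j)$ on $[Z_i^j-j^{-1/4},Z_i^j]$. Hoeffding's inequality and Lemma 3.1(c) therefore show that $c_i^j\to2/\kappa_i$ rapidly.

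By Lemmas 3.1(c) and 3.2, Theorem 2.1(b) applies with $\nu=2$. It gives
$$\limsup_j\, j^2E(Z_i^j-z_i^*)^2\le 2v_i^{\rm sales}/\kappa_i^2 .$$
By Lemma 3.1(a) and rapid convergence, the $j$ seasons of batch $j$ have total regret at most $(2\Gamma^{\rm sales}+o(1))/j$. The first $T$ seasons meet $\sqrt{2T}+O(1)$ batches, and summing proves (a).

**Proof of (d).** Apply Theorem 2.1 with $\nu=1$ and $H_i=G_i$. The noise variance tends to $v_i^{\rm path}$, and Lemma 3.1(a) gives the limit. The inequality follows from $x^2\ge2x-1$.

**Proof of (b).** We use the van Trees inequality (Gill and Levit, 1995), as Keskin and Zeevi (2014) do for pricing. Consider a smooth one-parameter model with Fisher information $\mathcal I(\theta)$, and a smooth prior that vanishes at the ends of an interval and has finite information $\mathcal I_0$. Then every estimator of an absolutely continuous function $\psi(\theta)$ has Bayes mean squared error at least
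$$(E\psi'(\theta))^2\big/\big(E\,\mathcal I(\theta)+\mathcal I_0\big).$$
The main point of the proof is that a policy with low regret cannot gather more information per season than the optimal policy.

Write $v_i=v_i^{\rm sales}$. Suppose that, for some $\gamma<\Gamma^{\rm sales}$, we have $\limsup_T\mathrm{Reg}_T/\log T<\gamma$ throughout $\mathcal N_\varepsilon(\rho)$. We choose $\eta>0$, then $\delta>0$, and then a closed cube $\Theta\subset\mathbb R^n$ centered at zero, each sufficiently small. Constants $C$ do not depend on $\delta$, $\Theta$ or time.

*Step 1: A family of instances.* For $k\le i$, let $\alpha_{ik}(x)=E\beta_{ik}(x)/P(L_k>x)$, computed at $z^*$. This function is bounded. If $\varphi_{ik}=I_k\alpha_{ik}$, then both
$$\sum_{k\le i}\int E\beta_{ik}\cdot R_k\varphi_{ik}\,dF_k\qquad\text{and}\qquad\sum_{k\le i}\int (R_k\varphi_{ik})^2(x)\,P(L_k>x)\,dF_k(x) \tag{3}$$
equal $v_i$. By the isometry, we can choose bounded, continuous, mean-zero functions $\varphi_{ik}$ for which both sums are within $\eta$ of $v_i$.

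Put $\rho_k^\theta=\rho_k(1+\sum_{i\ge k}\theta_i\varphi_{ik})$. For $\theta\in\Theta$, this instance lies in $\mathcal N_\varepsilon(\rho)$. Let $z(\theta)$ be its optimal threshold vector, and let $\zeta=\sup_\Theta\|z(\theta)-z^*\|_\infty$. By shrinking $\Theta$, we can make $\zeta/\delta$ as small as we wish.

Each $\mathrm{Reg}_T$ is continuous in $\theta$. Hence the sets
$$\{\theta\in\Theta:\mathrm{Reg}_T\le\gamma\log T\text{ for all }T\ge m\},\qquad m=2,3,\ldots,$$
are closed, and they cover $\Theta$. By Baire's theorem, one of them contains a cube. Put a product prior on that cube whose marginals satisfy the conditions above. If $\bar r_t$ is the prior average of the regret in season $t$, then
$$\textstyle\sum_{t\le T}\bar r_t\le\gamma\log T\quad\text{for all large }T. \tag{4}$$

*Step 2: Sensitivity of the thresholds.* Let $G_i^\theta$ be the sample-path gradient at thresholds $z(\theta)$. Lemma 3.1(b), applied to the instance $\theta'$, gives
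$$E_{\theta'}G_i^\theta=\bar\kappa\,\{z_i(\theta)-z_i(\theta')\}+O\Big(\sum_{k<i}|z_k(\theta)-z_k(\theta')|^2\Big).$$
Here $\bar\kappa$ is an average slope, which tends uniformly to $\kappa_i$ as $\Theta$ shrinks. The left side is a polynomial in $\theta'$ with bounded coefficients, and it vanishes at $\theta'=\theta$. By induction on $i$, the map $z(\cdot)$ is Lipschitz, so the remainder is $O(\|\theta-\theta'\|^2)$.

As $\Theta$ shrinks, the derivative of the left side in $\theta_i'$ tends to $E[G_i\sum_k\varphi_{ik}(D_k)]$. By (2), this is the first sum in (3). Therefore, wherever the derivative exists,
$$-\partial z_i(\theta)/\partial\theta_i\ge(v_i-2\eta)/\kappa_i. \tag{5}$$

*Step 3: Information gathered by the policy.* In season $t$, let a superscript $\theta$ mark the system run with thresholds $z(\theta)$ on the same demands. By monotonicity and Lemma 3.1(c), the function $u_k^*$ of instance $\theta$ satisfies $|u_k^*(y)|\ge c|y-z_k(\theta)|$ on $[0,K]$. The $k$th bracket in Lemma 3.1(a) is thus at least $ce_k^2/2$, where $e_k=|X_k\vee Z_k-X_k\vee z_k(\theta)|$.

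Let $\mathcal B_t$ be the event $\max_k|Y_k-Y_k^\theta|>\delta$. Since $|Y_k-Y_k^\theta|\le\sum_{l\ge k}e_l$, Markov's inequality gives
$$P(\mathcal B_t)\le C\bar r_t/\delta^2 \tag{6}$$
under the prior. Sales equal $\min\{D_k,Y_k\}$ or $(Y_k-Y_{k-1})^+$, depending on the application and period. Hence $|S_k-S_k^\theta|\le2\delta$ outside $\mathcal B_t$.

Let $\chi_k^\theta=R_k^\theta(\partial\log\rho_k^\theta/\partial\theta_i)$, which is the derivative of the log hazard rate. It is bounded and tends uniformly to $R_k\varphi_{ik}$ as $\Theta$ shrinks. The score of a censored observation is $I_k^\theta(\chi_k^\theta\mathbf 1_{[0,L_k)})(D_k)$, and successive scores are martingale differences. Season $t$ therefore contributes information
$$\sum_{k\le i}E_\theta\big[\chi_k^\theta(D_k)^2\,\mathbf 1\{D_k<L_k\}\big]$$
about $\theta_i$. Outside $\mathcal B_t$, the inequality $D_k<L_k$ implies
$$D_k=S_k\le L_k^\theta+2\delta\le L_k^0+4\delta.$$
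By the density bound, (3) and (6), the prior average of the information is at most $v_i+2\eta+C\bar r_t/\delta^2$. By (4), the first $t$ seasons contribute at most $t(v_i+2\eta)+o(t)$.

Let $\mathrm{MSE}_{it}$ be the least Bayes mean squared error for estimating $z_i(\theta)$ from the first $t-1$ seasons. Apply the van Trees inequality in $\theta_i$ with the other coordinates fixed. Then average over those coordinates using Jensen's inequality. With (5), this yields
$$\liminf_t\ t\,\mathrm{MSE}_{it}\ge\frac{((v_i-2\eta)^+)^2}{\kappa_i^2(v_i+2\eta)}. \tag{7}$$

*Step 4: From estimation error to regret.* Let $\hat Z_i$ be the projection of the policy's threshold $Z_i$ onto $[z_i^*-\zeta,z_i^*+\zeta]$. Let $\mathcal E_i=\{X_i^0\le z_i^*-3\delta\}$. This event depends only on the current season's demands, and its probability under $\rho$ is at least $w_i-\eta$.

On $\mathcal E_i\setminus\mathcal B_t$, we have $X_i\le z_i^*-\zeta$. There the $i$th bracket in Lemma 3.1(a) is at least $(1-\eta)\kappa_i(\hat Z_i-z_i(\theta))^2/2$. This squared error never exceeds $4\zeta^2$, so (6) gives
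$$(1+C\zeta^2/\delta^2)\,\bar r_t\ge(1-\eta)\sum_i\frac{\kappa_i}2E\big[\mathbf 1_{\mathcal E_i}(\hat Z_i-z_i(\theta))^2\big].$$
The likelihood ratio of one season's demands under $\rho^\theta$ relative to $\rho$ is at least $1-\eta$. If the current demands are drawn from $\rho$, they are independent of $\theta$ and of the past. Conditional on them, $\hat Z_i$ is an estimator based on the first $t-1$ seasons. Each expectation above is therefore at least $(1-\eta)(w_i-\eta)^+\mathrm{MSE}_{it}$.

For small $\eta$ and $\zeta/\delta$, (7) now gives $\liminf_t t\bar r_t>\gamma$. This contradicts (4).

**Proof of (c).** Put $L_k=\infty$ and $S_k=D_k$ in the estimator and in (3). Then $v_i^{\rm sales}$ becomes $v_i^{\rm dem}$. The proofs above apply, and the information bound in Step 3 is immediate. ∎

## 4 Application I: The Price of Censoring in Seasonal Inventory Control

For the repeated newsvendor problem with a positive density, regret of order $\log T$ is attainable from sales (Huh and Rusmevichientong, 2009). Observing demand does not improve this order (Besbes and Muharremoglu, 2013).

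For the seasonal problem, Gong and Simchi-Levi (2020) obtain square-root regret with polynomial dependence on $n$. Han et al. (2026) prove that the minimax regret is $\tilde\Theta(n\sqrt T)$ for bounded per-period demands, whether or not demand is censored. Chen et al. (2024) obtain fast rates for policy gradient methods under strong convexity. In the offline setting, Ban (2020) constructs confidence intervals from censored data, and Zhang et al. (2025) derive influence functions from uncensored data. Qin et al. (2026) quantify the effect of censoring when the stock levels in the data are prescribed. In our setting, the learner chooses the stock levels and pays for them.

### 4.1 Main Result

The minimax results suggest that censoring costs an online learner almost nothing. The next theorem shows that this fails on individual instances.

**Theorem 4.1 (Price of Censoring).** *In the inventory model, the following statements hold.*

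*(a) Every regular instance satisfies $\Gamma^{\rm dem}\le\Gamma^{\rm sales}\le\Gamma^{\rm path}\le n\,\Gamma^{\rm dem}$.*

*(b) Suppose also that the densities are positive on $[0,K]$. The three constants are equal if $z_n^*\le\cdots\le z_1^*$. Otherwise, they are all different.*

*(c) For every $\bar b>0$, there is $c>0$ with the following property. For all $n$ and all costs with $b/h\le\bar b$, some regular instance has*
$$\Gamma^{\rm sales}\ge\frac{c\,n}{\sqrt{1+(b/h)\log n}}\ \Gamma^{\rm dem}.$$

Taking $b/h=1/\log n$ shows that the largest price of censoring is $\Theta(n)$. For any fixed costs, it is at least of order $n/\sqrt{\log n}$. By (b), a single drop in the base-stock level during the season makes censoring costly and makes the sample-path method suboptimal.

### 4.2 Proof of Theorem 4.1

At $z^*$, the function $m_k(y,x)$ is nonincreasing in $x$, so $\beta_k\ge0$.

**Part (a).** The gradient $G_i$ has mean zero and lies in $[-b,ih]$. Taking expectations in $(G_i+b)(ih-G_i)\ge0$ gives $v_i^{\rm path}\le ihb$.

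The variable $m=m_i(z_i^*,D_i)$ also has mean zero. It equals $-b$ after a stockout and is at least $h$ otherwise. Hence $(m+b)(m-h)\ge0$, and $v_i^{\rm dem}\ge Em^2\ge hb$.

**Part (b).** If the levels never drop, each marginal unit lives for one period. Then $G_i\in\{-b,h\}$, and all three variances equal $hb$.

Otherwise, let $k$ be the largest index with $z_{k+1}^*>z_k^*$, and put $i=k+1$. Then $w_i=1$ and $L_k=W_{ik}\vee z_k^*$. For $x\in(z_k^*,z_i^*)$, the event $\{L_k>x\}=\{W_{ik}>x\}$ has probability strictly between zero and one. For $y$ slightly above $x$,
$$\beta_k(y,x)=(h+b)\bar F_k(y)/\bar F_k(x),$$
which is positive and strictly decreasing in $y$. Thus $E\beta_{ik}(x)>0$, and $\beta_{ik}(x)$ is not constant on $\{L_k>x\}$. It follows that $v_i^{\rm dem}<v_i^{\rm sales}<v_i^{\rm path}$.

**Part (c).** We build an instance in which leftover stock rarely survives, but is then held for a long time. Demand data reveal the survival probability quickly, whereas sales do not.

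Normalize $h=K=1$. Constants may depend on $\bar b$. By (a), we may assume that $n$ is large. Let
$$q=\frac1{2(1+b)},\qquad \alpha=(1+b\log n)^{-1/2}.$$
Let $r$ be the least integer with $n(1-q)^r\le\alpha$. Then $r=O(\log n)$ and $n(1-q)^r\ge\alpha/2$.

Let $U$ have density $2(1-x)$ on $[0,1]$, and specify the independent demands as follows.

- The demand $D_n$ is distributed as $U$.
- In each of the next $r$ periods, demand is *large* with probability $q$, with a triangular density on $[2,3]$. Otherwise it is distributed as $\varepsilon U$.
- In all remaining periods, demand is distributed as $\varepsilon U$.

We let $\varepsilon\to0$ with $n$ fixed.

Since $u_k^*\ge-b+(1+b)F_k$, each $z_k^*$ is at most the $b/(1+b)$ quantile of $F_k$. The density at $z_k^*$ is therefore positive, and the instance is regular. For $k<n$, scaling shows that $\kappa_k$ is proportional to $1/\varepsilon$. These periods contribute $O(\varepsilon)$ to each constant. On the other hand, $w_n=1$ and $v_n^{\rm dem}\ge b$. Also $\kappa_n\le2(n+b)$, because $u_n^*$ is the convolution of $\rho_n$ with a monotone function whose values lie in $[-b,n]$. It therefore suffices to compare $v_n^{\rm sales}$ with $v_n^{\rm dem}$.

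Let $V=j$ if the first large demand occurs in the $j$th of the $r$ periods. Let $V=n+b$ if none occurs. Unless $0<z_n^*-D_n\le n\varepsilon$, which has probability at most $2n\varepsilon$, we have
$$G_n=-b+\mathbf 1\{D_n<z_n^*\}\,V.$$
Here $1\le EV\le1/q+(1-q)^r(n+b)=O(1)$. Since $EG_n=0$, it follows that $P(D_n<z_n^*)\to b/EV=\Theta(b)$.

We first bound $v_n^{\rm dem}=\sum_k\mathrm{Var}(E[G_n\mid D_k])$. The term $k=n$ is $O(b)$. Changing the $j$th of the $r$ demands from large to small changes the conditional mean of $V$ by at most
$$(1-q)^{j-1}/q+(1-q)^{r-1}(n+b)=O\big((1-q)^j+\alpha\big).$$
The remaining terms vanish with $\varepsilon$. Thus
$$v_n^{\rm dem}=O(b+b^2+b^2\alpha^2r)=O(b).$$

For $v_n^{\rm sales}$, we keep only period $k=n-r$. Let $\bar z$ be the $b/(1+b)$ quantile of $F_k$. Since $b/(1+b)=1-2q$, the interval $(\bar z,\varepsilon)$ has $F_k$-mass $q$. For $x$ in this interval, $L_k>x$ is possible only if $D_n<z_n^*$ and the next $r-1$ demands are small. That event has probability
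$$P_0=P(D_n<z_n^*)(1-q)^{r-1}\ge cb\alpha/n.$$
On that event, apart from probability $2n\varepsilon$, the unit is alive and $m_k$ equals $k$ for a small demand and $-b$ for a large one. Given $D_k>x$, demand is large with probability at least $1/2$, so $\beta_{nk}(x)\ge k/2$. Hence
$$v_n^{\rm sales}\ge qP_0k^2/4-o(1)\ge cb\alpha n.$$
Dividing the two estimates proves (c). ∎

## 5 Application II: The Gain from Pooling in Capacity Allocation

Van Ryzin and McGill (2000) introduced stochastic approximation for protection levels. HR compared their own algorithm with it numerically, using steps of order $1/t$, and emphasized the behavior as the number of fare classes grows. Agarwal et al. (2023) prove square-root regret under censoring for discrete demands. We show that the gap between the sample-path method and the best policy can grow without bound as classes are added.

Let $\pi_i=e^{-i}i^i/i!$, with $\pi_0=1$. By Stirling's formula, $\pi_i=\Theta((i+1)^{-1/2})$.

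**Theorem 5.1 (Unbounded Gain from Pooling).** *Suppose that all $n+1$ demands are exponential with mean one, the capacity is $n+1$, and the fares are $p_i=\pi_{i-1}$. Then the instance is regular and, as $n\to\infty$,*
$$\Gamma^{\rm sales}=O(1),\qquad \Gamma^{\rm path}=\Theta(\sqrt n\log n).$$

### 5.1 Proof of Theorem 5.1

All constants in this section are absolute. Let $\phi_i(y)=e^{-y}y^{i-1}/(i-1)!$ be the gamma density, and put $\phi_0=0$. Let
$$g_i(y)=-\phi_i'(y)=\phi_i(y)\,\frac{y-i+1}{y}\quad\text{for }y>i-1,$$
and let $g_i(y)=0$ otherwise.

**Lemma 5.1 (Explicit Solution).** *We have $z_i^*=i$, $\kappa_i=\pi_i/i$, and $\beta_i(y,x)=g_i(y-x)$ almost everywhere.*

*Proof.* Write $m_i(y,x)=\mu_i(y-x)$. Convolution with the exponential density gives $(u_i^*)'=\mu_i-u_i^*$. We claim that $u_i^*=\pi_i-\phi_i$ on $[i-1,\infty)$.

By induction, $\mu_i=\pi_i-\phi_{i-1}$ on $(i-1,\infty)$, and $u_i^*=\pi_i-\pi_{i-1}$ on $(-\infty,i-1]$. The claim follows from $\phi_i'=\phi_{i-1}-\phi_i$ and $\phi_i(i-1)=\pi_{i-1}$. Since $\phi_i(i)=\pi_i$, we obtain $z_i^*=i$ and $\kappa_i=g_i(i)=\pi_i/i$. Finally, memorylessness gives $\beta_i(y,x)=(\mu_i-u_i^*)(y-x)$. ∎

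Let $V_m$ be a random walk from zero with steps distributed as $1-D_1$, and let $\tau=\min\{m\ge1:V_m\le0\}$. The ballot theorem for the Poisson process (Takács, 1967) gives
$$P(\tau=m)=\pi_m/m,\qquad P(V_1<0,\ldots,V_m<0)=\pi_m.$$
Unrolling the stock recursion shows that $X_k-k$ is distributed as $\max_{1\le m\le n+1-k}V_m$. Therefore
$$w_i=\pi_{n+1-i},\qquad P(L_k>x)\ge P(1+V_{n+1-k}>x). \tag{8}$$
The excess of a marginal unit over the current threshold follows the same walk, and the unit dies at time $\tau$.

**Lemma 5.2 (Two Variances).** *Uniformly in $n\ge i$, we have $v_i^{\rm path}=\Theta(i^{-3/2}\log(i+1))$ and $v_i^{\rm sales}=O(i^{-2})$.*

*Proof.* The formula for $g_k$, the bound $\phi_k\le\pi_{k-1}$, and integration by parts give
$$g_k\le1,\qquad g_k(k+v)\le C(1+v^+)k^{-3/2},\qquad \int g_k\le1,\qquad\int(y-k+1)g_k(y)\,dy\le1. \tag{9}$$

*The sample-path variance.* We have $G_i=\pi_i-\pi_{i-\tau}\mathbf 1\{\tau\le i\}$, so
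$$v_i^{\rm path}=\sum_{m=1}^i\frac{\pi_m}m(\pi_{i-m}-\pi_i)^2+\pi_i^2P(\tau>i).$$
The last term is $\Theta(i^{-3/2})$. Since $\pi_{l-1}-\pi_l=\int_{l-1}^lg_l=O(l^{-3/2})$, we have $\pi_{i-m}-\pi_i=O(mi^{-3/2})$ for $m\le i/2$. Those terms sum to $O(i^{-3/2})$. The remaining terms sum to
$$\Theta\Big(i^{-3/2}\sum_{0\le l<i/2}(\pi_l-\pi_i)^2\Big)=\Theta\big(i^{-3/2}\log(i+1)\big).$$

*The sales variance.* Put $m=i-k$, so that $\beta_{ik}(x)=\mathbf 1\{\tau>m\}g_k(k+V_m-x)$. We claim that
$$E\beta_{ik}(x)\le C(1+x)\,i^{-3/2}. \tag{10}$$
The undershoot $-V_\tau$ is exponential with mean one, so optional stopping gives $E[V_m;\tau>m]\le1$. For $k>i/2$, the claim follows from this and the second bound in (9).

For $k\le i/2$, we use a standard estimate (Kozlov, 1976). A centered walk with finite positive variance stays above $-v\le0$ for $m$ steps with probability at most $C(1+v)/\sqrt m$. Split the $m$ steps into three nearly equal blocks. On $\{\tau>m,V_m=v\}$, the first block stays positive. The partial sums of the last block, read backward, stay below $v$. The sum of the middle block has density at most $C/\sqrt m$. Hence the density of $V_m$ on $\{\tau>m\}$ is at most $C(1+v)m^{-3/2}$, and this bound is trivial for $m\le2$. Integrating it against $g_k(k+v-x)$ and using (9) proves (10).

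Now let $l=n+1-k$. By (8) and the central limit theorem, $P(L_k>x)\ge c$ for $x\le\sqrt l$. By (10), these levels contribute $O(i^{-3})$ to the $k$th term of $v_i^{\rm sales}$.

The larger levels have $F_k$-mass $e^{-\sqrt l}$, and there we bound the integrand by $E[\beta_{ik}(x)^2]$. If $k>i/2$, this is at most $Ci^{-3}E(1+V_m)^2\le Ci^{-3}l$. If $k\le i/2$, it is at most one, and $l\ge i/2$. In both cases the contribution is $O(i^{-3})$. Summing over $k\le i$ completes the proof. ∎

Combining the two lemmas with (8), we obtain
$$\Gamma^{\rm sales}\le C\sum_{i=1}^n\frac1{\sqrt{i(n+1-i)}}=O(1),\qquad \Gamma^{\rm path}=\Theta\Big(\sum_{i=1}^n\frac{\log(i+1)}{\sqrt{n+1-i}}\Big)=\Theta(\sqrt n\log n).$$
This proves Theorem 5.1. ∎

## 6 Conclusion

We have determined the optimal coefficient of $\log T$ for learning base-stock and protection levels from sales. Sequential convexity removes the bias from this coefficient, and a log-rank correction reduces the variance to its minimum.

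Several questions remain open. Our guarantees are asymptotic and require positive curvature, and we have not tested the algorithm numerically. For fixed costs, a factor of $\sqrt{\log n}$ separates the bounds in Theorem 4.1. Finally, our model does not cover HR's lifetime buy problem, where the stock can lie below the threshold and (1) fails.

# Appendices

## A Proof of Theorem 2.1

Both parts use induction on $i$. Write $e_k^j=Z_k^j-z_k^*$ and $\mathrm{Bias}^j=u_i(Z_i^j\mid Z^j)-u_i^*(Z_i^j)$. We drop the subscript $i$ elsewhere.

**Part (a).** Fix a small $\delta>0$. By (S1), there is $\mu>0$ with $u^*(z^*+\delta)\ge2\mu$ and $u^*(z^*-\delta)\le-2\mu$. Choose $\alpha\in(0,1)$ with $\mu\log(1/\alpha)>K$, and put $j_0=\lceil j^\alpha\rceil$.

Consider the event on which both of the following hold:

- $|\mathrm{Bias}^l|\le\mu$ for all $l\ge j_0$;
- $|\sum_{l=r}^{r'}c^l\xi^l/l|\le\delta$ for all $r'\ge r\ge j_0$.

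The probability of its complement decays faster than every power of $j$. For the first condition, this follows from (S2) and the induction hypothesis. For the second, it follows from the maximal Azuma–Hoeffding inequality, since $\sum_{l\ge j_0}(\log l/l)^2=O(\log^2j_0/j_0)$.

On this event, suppose that $e^j>\delta$. Let $r\ge j_0$ be the least index such that $e^l>\delta$ for all $l\in[r,j]$. During this stretch, projection can only lower the iterate. Hence
$$e^j\le e^r-\mu\sum_{l=r}^{j-1}\frac1{l\log l}+\delta.$$
If $r=j_0$, the sum is $\log(1/\alpha)+o(1)$. The right side is then below $\delta$ for large $j$, which is a contradiction. Thus $r>j_0$, so $e^{r-1}\le\delta$ and $e^r\le\delta+o(1)$. It follows that $e^j\le3\delta$ for large $j$. The lower bound is symmetric.

**Part (b).** For $k<i$, the induction hypothesis gives $E(e_k^j)^2=O(j^{-\nu})$. Together with (a), this gives $E(e_k^j)^4=o(j^{-\nu})$. By (S2), $E(\mathrm{Bias}^j)^2=o(j^{-\nu})$.

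Fix $\varepsilon>0$, and consider the event $\{|e^j|\le\delta,\ |c^j-c|\le\delta\}$. It is determined by the past, and its complement has probability $o(j^{-\nu-1})$. For small $\delta$ and large $j$, the projection is inactive on this event, and
$$e^{j+1}=(1-\lambda_j/j)\,e^j-c^j(\mathrm{Bias}^j+\xi^j)/j.$$
Here $\lambda_j$ is determined by the past and $|\lambda_j-c\kappa|\le\varepsilon$.

Square this identity and take expectations. The cross terms containing $\xi^j$ vanish. For the other cross term, use
$$2|e^j\,\mathrm{Bias}^j|\le\varepsilon(e^j)^2+(\mathrm{Bias}^j)^2/\varepsilon.$$
With $x_j=E(e^j)^2$, we obtain, for large $j$,
$$\big|x_{j+1}-(1-2c\kappa/j)x_j-c^2E(\xi^j)^2/j^2\big|\le C\varepsilon\,(x_j/j+j^{-\nu-1}).$$

Chung's (1954) lemma states that if $x_{j+1}\le(1-a/j)x_j+a'j^{-\nu-1}$ for large $j$, with $a>\nu$, then $\limsup_j j^\nu x_j\le a'/(a-\nu)$. The reversed inequality gives the corresponding lower bound on the limit inferior. Applying the lemma and letting $\varepsilon\to0$ proves (b). ∎

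## B Proof of Lemmas in Section 3

### B.1 Proof of Lemma 3.1

The recursion for $G_i$ shows inductively that $u_i(\cdot\mid z)$ is Lipschitz, with a constant that depends only on $n$, $B$ and $M$. A version of its derivative is
$$u_i'(y\mid z)=a_i\rho_i(y)+u_{i-1}(z_{i-1}\mid z)\,\rho_i(y-z_{i-1})+E\big[u_{i-1}'(y-D_i\mid z)\mathbf 1\{y-D_i>z_{i-1}\}\big], \tag{11}$$
where the densities vanish at negative arguments.

**Part (a).** Suppose that the manager chooses $Z_i$ and acts optimally afterwards. In both models, the expected cost-to-go is $E\Delta_i(X_i\vee Z_i)$ plus a term that does not depend on $Z_i$. Indeed, differentiating the Bellman equation identifies $u_i^*$ as follows. In the inventory model, it is the derivative of the optimal cost after ordering. In the capacity model, it is the derivative of $p_{i+1}y-J_i(y)$, where $J_i$ is the optimal revenue-to-go. Telescoping over the decisions gives the identity.

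For fixed $z$, the $i$th bracket equals $\Delta_i(z_i)$ if $X_i\le\min\{z_i,z_i^*\}$. It equals zero if $X_i\ge z_i\vee z_i^*$, and it lies between these values otherwise. Changing the thresholds from $z^*$ to $z$ moves $X_i$ by at most $\|z-z^*\|_\infty$. Under $z^*$, the variable $X_i$ has no atom at $z_i^*$. The expansion now follows from $\Delta_i(z_i)\sim\kappa_i(z_i-z_i^*)^2/2$.

**Part (b).** In the recursion for $u_i(y\mid z)$, first replace $u_{i-1}(\cdot\mid z)$ by $u_{i-1}^*$, and then replace $z_{i-1}$ by $z_{i-1}^*$. The first change is bounded by the induction hypothesis. The second is at most $M$ times the integral of $|u_{i-1}^*|$ between $z_{i-1}$ and $z_{i-1}^*$, which equals $M\Delta_{i-1}(z_{i-1})$. Since each $u_k^*$ is Lipschitz, (S2) follows.

**Part (c).** A relative change of size $\varepsilon$ in the densities changes expectations and conditional expectations of bounded variables by $O(\varepsilon)$. With (b), this shows that $u_i(\cdot\mid z)$, computed under $\tilde\rho$, tends uniformly to $u_i^*$. The middle term of (11) therefore tends to zero. By induction and dominated convergence, $u_i'(y\mid z)\to(u_i^*)'(y_0)$ whenever $y\to y_0>0$.

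The integrand of $v_i^{\rm sales}$ can be written as $P(L_k>x)\,(E[\beta_{ik}(x)\mid L_k>x])^2$. Thus all three variances change by $O(\varepsilon)$ with the densities, uniformly in $z$.

It remains to let $z\to z^*$ under $\rho$. The variables $A_{ik}$, $W_{ik}$ and $L_k$ converge almost surely. The function $m_k(y,x)$ is continuous in $(y,z)$ unless $x\in\{y,y-z_{k-1}\}$. Hence, for almost every $x$, the variable $\beta_{ik}(x)$ converges almost surely and $P(L_k>x)$ converges. Each integrand is at most $4B^2P(L_k>x)$, which covers the case of a vanishing denominator. Dominated convergence gives the claim for the variances.

Finally, proceed by induction on $i$. Under $\tilde\rho$, the function $u_i^*$ changes sign arbitrarily near $z_i^*$, with slope near $\kappa_i$. Thus $\tilde\rho$ is regular, and its thresholds and curvatures converge. Its probabilities $w_i$ converge by the argument in part (a), so $\Gamma^\bullet$ converges as well. ∎

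### B.2 Proof of Lemma 3.2

The bound on $|\hat G_i|$ follows from $|\hat\beta_k|\le2B$.

**Mean and variance given the pilot.** Reveal the main seasons together, one period at a time. Within period $k$, reveal their demands as the level $x$ increases. In this filtration, the processes
$$\mathcal M_k^s(x)=\mathbf 1\{D_k^s\le x\}-\int_0^{\min\{x,D_k^s\}}\frac{dF_k}{\bar F_k}$$
are orthogonal martingales. Each has predictable variation equal to the integral in the display (Andersen et al., 1993).

The functions $\mathbf 1\{x<L_k^s\}(\hat\beta_{ik}^s-\langle\hat\beta_{ik}\rangle)(x)$ are bounded and predictable. They sum to zero over the seasons with $D_k^s\ge x$, so the correction in $\hat G_i$ has zero compensator. Put $e^s=\beta_{ik}^s-\hat\beta_{ik}^s$. Using (2), we get
$$\hat G_i-u_i(z_i\mid z)=\frac1{N_1}\sum_{k\le i}\sum_s\int\mathbf 1\{x<L_k^s\}\big(\langle\beta_{ik}\rangle+e^s-\langle e\rangle\big)\,d\mathcal M_k^s.$$
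This proves unbiasedness. Since $e^s-\langle e\rangle$ sums to zero over the risk set, it also gives
$$N_1\mathrm{Var}(\hat G_i)\le\frac1{N_1}\sum_{k\le i}\int E\big[|\mathcal R_k|\,\langle\beta_{ik}\rangle^2\big]\frac{dF_k}{\bar F_k}+\sum_{k\le i}\int E(\beta_{ik}-\hat\beta_{ik})^2\,dF_k. \tag{12}$$

Given $\mathcal R_k(x)$, the values $\beta_{ik}^s(x)$ in the risk set are independent. Each has mean $E\beta_{ik}(x)/P(L_k>x)$ and variance at most $4B^2$. Also $E|\mathcal R_k(x)|=N_1\bar F_k(x)P(L_k>x)$. Therefore
$$E\big[|\mathcal R_k|\,\langle\beta_{ik}\rangle^2\big]\le N_1\bar F_k(x)\frac{(E\beta_{ik}(x))^2}{P(L_k>x)}+4B^2\min\{1,N_1\bar F_k(x)\}.$$
The first term of (12) is thus at most $v_i^{\rm sales}(z)+4nB^2(1+\log N_1)/N_1$.

**Error of the pilot.** Let $D$ be the demand vector of a fresh season. The $k$th summand of the second term in (12) equals
$$E\big[A_{ik}(\beta_k-\hat\beta_k)^2(W_{ik},D_k)\big].$$
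We show that this is $O(r^{-1/2})$, and we may assume that $r>2$.

Let $D_l^{(q)}$ be the demand underlying $S_l^{(q)}$. The selection for period $l$ depends only on demands in earlier periods. Hence $D^{(1)},\ldots,D^{(r)}$ are independent copies of $D$.

Let $\tilde\beta_k$ be defined as $\hat\beta_k$, but with these demands in place of sales. At $x=D_k$, it averages $Q=\#\{q:D_k^{(q)}>D_k\}$ conditionally independent terms, each with mean $\beta_k$. By exchangeability, $Q$ is uniform on $\{0,\ldots,r\}$. The mean squared error of $\tilde\beta_k$ is therefore at most
$$4B^2E[1/\max\{Q,1\}]=O(\log r/r).$$

It remains to compare $\hat\beta_k$ with $\tilde\beta_k$. Choose levels $t_l$ with $P(L_l>t_l)\le2/r\le P(L_l\ge t_l)$. Outside an event of probability $O(r^{-1/2})$, the following three statements hold:

- every selected limit in every period $l$ is at least $t_l$, by Chebyshev's inequality for a binomial variable with mean at least $2r$;
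- $\ell_k(W_{ik})\le t_k$, by (1);
- $Q>\sqrt r$.

If $D_k\ge\ell_k(W_{ik})$, both estimates vanish. Otherwise, the first two statements show that they average over the same indices $q$.

For each $q$, form two demand vectors. One switches from $D$ to $D^{(q)}$ just before period $k$, and the other switches just after it. Call $q$ *bad* if, along either vector, the unit started at $z_i$ has $\ell_l(W_{il})>t_l$ for some $l$. Both vectors have the law of $D$, so (1) shows that the expected number of bad indices is at most $4n$.

If $q$ is not bad, the first statement and (1) show that its term is the same in both estimates. The estimates thus differ by at most $4B/\sqrt r$ times the number of bad indices. Since they are bounded, their mean squared difference is $O(r^{-1/2})$.

Substituting these bounds into (12), and using $r^{-1/2}=O(N^{-1/6})$ and $N/N_1=1+O(N^{-1/3})$, proves the lemma. ∎
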